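\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\Sol}{Sol}

\title[Weak sharp minima at infinity]{Weak sharp minima at infinity for
nonconvex problems with unbounded solution sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lara, Tuyen and Nghi proved that a lower semicontinuous minimization problem has
weak sharp minima at infinity if the objective grows at least linearly in every
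asymptotic direction of the feasible set. This forces the solution set to be
compact. We allow directions of sublinear growth. Under two conditions which are
void in their setting, we characterize weak sharp minima at infinity and compute
the exact rate of growth away from the solution set. We then study linear
perturbations. Finally, we prove that both conditions hold for every piecewise
cubic problem on a finite union of polyhedra which is bounded from below. For this
class we also characterize a global error bound with the sharp exponent $1/3$.
Both characterizations fail in degree four.
\end{abstract}

\maketitle

\section{Introduction}

Asymptotic cones and asymptotic functions are the classical substitutes for
compactness in optimization over unbounded sets (see \cite{AT}). They single out
the feasible directions in which the objective fails to grow linearly, which we
call critical. A problem without critical directions has a solution. So does a
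problem whose critical directions are retractive, in the sense that a step back
from a remote point does not increase the objective. This principle appears in
various forms in \cite{BBGT,Aus,BT,RN}.

A finer question is how fast the objective grows away from the solution set.
Growth proportional to the distance is known as weak sharp minimality
\cite{BF,BDeng}. Kim, Nguyen and Pham \cite{KNP} obtained such growth outside a
ball, that is, weak sharp minima at infinity, from a condition on subdifferentials
at infinity. A directional version is given in \cite{KTN}, and related error bounds
for constraint systems in \cite{Tuy}. Lara, Tuyen and Nghi
\cite[Theorem 3.1]{LTN} obtained the property for the minimization of $f$ over $X$
from the condition
\begin{equation}\label{LTN}
 X^\infty\cap\{d: f^\infty(d)\le 0\}=\{0\},
\end{equation}
and their approach was carried over to vector problems in \cite{NKT}.

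In \cite{KNP,KTN,LTN} the property comes together with compactness of the solution
set. For unbounded solution sets, global estimates are known under special
structure, notably for linear systems \cite{Hof}, convex problems \cite{BDeng} and
piecewise convex polynomials \cite{Li}. The results closest to ours are due to
Gowda \cite{Gow} and Dolgopolik \cite{Dol}, who characterize global error bounds
for nonconvex piecewise affine functions by means of the recession function.

Here we show that retractivity controls growth as well as existence. Suppose that
the critical directions are retractive and that remote solutions remain solutions
when moved outward. We prove that the problem has weak sharp minima at infinity if
and only if every critical direction is an asymptotic direction of the solution
set and every remote solution is locally weak sharp. We also find the exact
asymptotic growth constant. The objective is only lower semicontinuous, the
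feasible set is only closed, and \cite[Theorem 3.1]{LTN} is a special case.

Our second main result is that no hypothesis other than boundedness from below is
needed for piecewise cubic problems on finite unions of polyhedra. For solution
sets, this takes the recession criterion of \cite{Gow,Dol} from degree one to
degree three, the largest degree in which it is true. The proof rests on a
certificate of nonnegativity for cubic forms on polyhedral cones which permits
arbitrary zeros.

Section \ref{s2} fixes the notation. Section \ref{s3} contains the general
characterization, together with examples showing that neither of its hypotheses
can be omitted. Section \ref{s4} treats linear perturbations, and Section \ref{s5}
the cubic case.

\section{Preliminaries and Basic Definitions}\label{s2}

We use the Euclidean norm on $\R^n$ and put $\B_R:=\{x:\|x\|<R\}$, so that
$\B_0=\emptyset$. The indicator function $\delta_X$ equals $0$ on $X$ and $+\infty$
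elsewhere, and $\inf\emptyset:=+\infty$. We abbreviate lower semicontinuous to lsc.
A polyhedron is an intersection of finitely many closed half-spaces.

The \emph{asymptotic cone} $Y^\infty$ of a nonempty set $Y$ consists of all limits
of sequences $y_k/t_k$ with $y_k\in Y$ and $t_k\to+\infty$. It is a closed cone,
and $Y+Y^\infty=Y$ if $Y$ is closed and convex. The \emph{asymptotic function} of a
proper function $g$ is defined by $\epi g^\infty=(\epi g)^\infty$. Equivalently,
\[
 g^\infty(d)=\min\Big\{\liminf_{k\to\infty}\frac{g(t_kd_k)}{t_k}:\
 t_k\to+\infty,\ d_k\to d\Big\};
\]
see \cite[Chapter 2]{AT}. It is positively homogeneous. We write
$\K(g):=\{d: g^\infty(d)\le0\}$.

\begin{definition}
A sequence $\{x_k\}$ \emph{escapes along} a unit vector $d$ if $\|x_k\|\to\infty$
and $x_k/\|x_k\|\to d$. Such a sequence is \emph{critical} for $g$ if
$\limsup_k g(x_k)/\|x_k\|\le 0$.
\end{definition}

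Every unbounded sequence has an escaping subsequence. The directions of critical
sequences are exactly the unit vectors of $\K(g)$. If $\{x_k\}$ escapes along $d$
and $\rho>0$, then $\langle x_k,d\rangle\to+\infty$, and therefore
\begin{equation}\label{shorter}
 \|x_k-\rho d\|<\|x_k\|\quad\text{for all large }k.
\end{equation}

We shall use Hoffman's theorem \cite{Hof} in the following form. If an affine
function $\ell$ is nonnegative on a polyhedron $Y$ and $G:=\{x\in Y:\ell(x)=0\}$ is
nonempty, then there is $\kappa>0$ such that
\begin{equation}\label{hoffman}
 \ell(x)\ge\kappa\dist(x,G)\quad\forall x\in Y.
\end{equation}

\section{Weak Sharp Minima at Infinity}\label{s3}

From now on $f\colon\R^n\to\R\cup\{+\infty\}$ is lsc, $X\subset\R^n$ is closed, and
$X\cap\dom f\neq\emptyset$. We study the problem
\begin{equation}\label{P}
 \inf_{x\in X}f(x).\tag{$P$}
\end{equation}
Let $f_*$ be its optimal value, $S$ its solution set, and $F:=f+\delta_X$. Critical
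sequences always refer to $F$. We have $\K(F)\subset X^\infty\cap\K(f)$. If
$S\ne\emptyset$, then $F^\infty\ge0$ and every escaping sequence in $S$ is critical,
so that $S^\infty\subset\K(F)$.

For $S\neq\emptyset$, consider the inequality
\begin{equation}\label{sharp}
 F(x)-f_*\ge c\dist(x,S).
\end{equation}
As in \cite{LTN}, problem \eqref{P} has \emph{weak sharp minima at infinity} if
\eqref{sharp} holds for some $c>0$ and all $x$ outside some ball. It has
\emph{global weak sharp minima} if \eqref{sharp} holds for some $c>0$ and all $x$.
A solution $z$ is \emph{locally weak sharp} if \eqref{sharp} holds near $z$ with
some $c=c(z)>0$; no uniformity in $z$ is required.

We replace \eqref{LTN} by the following two conditions.
\begin{enumerate}
\item[(A1)] For every critical sequence $\{x_k\}$, with direction $d$, there is
$\rho>0$ such that $F(x_k-\rho d)\le F(x_k)$ for infinitely many $k$.
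\item[(A2)] If $\{z_k\}\subset S$ escapes along $d$, then $z_k+\R_+d\subset S$ for
all large $k$.
\end{enumerate}
The first is a retractivity condition of the kind used in \cite{BBGT,Aus,BT,RN}.
Part $(a)$ below is the existence argument of those works, and we claim no novelty
for it.

\begin{theorem}[Exact growth and weak sharp minima at infinity]\label{main}
Under {\rm(A1)} and {\rm(A2)}, the following assertions are true.
\begin{enumerate}[$(a)$]
\item The value $f_*$ is finite and $S$ is nonempty.
\item We have
\begin{equation}\label{gamma}
 \liminf_{\dist(x,S)\to\infty}\frac{F(x)-f_*}{\dist(x,S)}
 =\gamma:=\inf_{d\notin S^\infty}\frac{F^\infty(d)}{\dist(d,S^\infty)},
\end{equation}
and the infimum is attained if it is finite.
\item The condition
\begin{equation}\label{K}
 \K(F)=S^\infty
\end{equation}
is equivalent to $\gamma>0$. It is also equivalent to the following: for every
$\varepsilon>0$ there is $c>0$ such that \eqref{sharp} holds whenever
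$\dist(x,S)\ge\varepsilon$.
\item Problem \eqref{P} has weak sharp minima at infinity if and only if \eqref{K}
holds and every solution of sufficiently large norm is locally weak sharp. It has
global weak sharp minima if and only if \eqref{K} holds and every solution is
locally weak sharp.
\end{enumerate}
\end{theorem}

The difficulty comes from sequences which escape along a direction of $S^\infty$.
On them both sides of \eqref{sharp} may be $o(\|x_k\|)$, so the asymptotic function
cannot compare the two. The next two lemmas allow us to avoid such sequences.

\begin{lemma}\label{distance}
Let $S\ne\emptyset$ and let {\rm(A2)} hold. Then for each $e\in S^\infty$ there is
$z\in S$ with $z+\R_+e\subset S$. If $\{x_k\}$ escapes along $d$, then
\begin{equation}\label{limdist}
 \frac{\dist(x_k,S)}{\|x_k\|}\to\dist(d,S^\infty).
\end{equation}
If moreover $d\in S^\infty$ and $\rho>0$, then $\dist(x_k-\rho d,S)\ge\dist(x_k,S)$
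for all large $k$.
\end{lemma}

\begin{proof}
For $e\ne0$, apply (A2) to a sequence in $S$ escaping along $e/\|e\|$. The case
$e=0$ is trivial.

Put $t_k:=\|x_k\|$. Comparing $x_k$ with $z+t_ke\in S$ gives
$\limsup_k\dist(x_k,S)/t_k\le\|d-e\|$ for each $e\in S^\infty$. On the other hand,
let $z_k$ be a nearest point to $x_k$ in the closed set $S$. The sequence
$\{z_k/t_k\}$ is bounded and its cluster points lie in $S^\infty$. Hence
$\liminf_k\|x_k-z_k\|/t_k\ge\dist(d,S^\infty)$, and \eqref{limdist} follows.

Now let $d\in S^\infty$, and let $w_k$ be a nearest point to $x_k-\rho d$ in $S$. By
\eqref{limdist}, $\|w_k-x_k\|=o(t_k)$, so $\{w_k\}$ escapes along $d$. For large $k$,
(A2) gives $w_k+\rho d\in S$, whence
\[
 \dist(x_k,S)\le\|x_k-\rho d-w_k\|=\dist(x_k-\rho d,S).\qedhere
\]
\end{proof}

\begin{lemma}\label{retract}
Let $S\neq\emptyset$ and let {\rm(A1)} and {\rm(A2)} hold. Let $R,M\ge0$, and let
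$x_k\notin\B_R$ satisfy $F(x_k)-f_*\le M\dist(x_k,S)$ for all $k$. Then there are
points $y_k$ with
\begin{equation}\label{yk}
 \|y_k\|\ge R,\qquad F(y_k)\le F(x_k),\qquad \dist(y_k,S)\ge\dist(x_k,S),
\end{equation}
such that no subsequence of $\{y_k\}$ escapes along a vector of $S^\infty$.
\end{lemma}

\begin{proof}
The set $Y_k$ of points satisfying the three inequalities in \eqref{yk} is closed
and contains $x_k$. Choose $y_k\in Y_k$ of least norm. Suppose that a subsequence
escapes along $d\in S^\infty$. By \eqref{limdist}, on this subsequence
\[
 F(y_k)-f_*\le M\dist(y_k,S)=o(\|y_k\|),
\]
so it is critical. Take $\rho$ from (A1). By the last assertion of Lemma
\ref{distance}, and since $\|y_k-\rho d\|\to\infty$, we have $y_k-\rho d\in Y_k$ for
infinitely many indices of the subsequence. In view of \eqref{shorter}, this
contradicts the choice of $y_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
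$(a)$: For large $k$, let $x_k$ have least norm among the minimizers of $F$ on the
closed ball $\overline{\B}_k$. The values $F(x_k)$ are finite and decrease to $f_*$.
An escaping subsequence would therefore be critical, and then (A1) and
\eqref{shorter} would contradict the choice of $x_k$. Thus $\{x_k\}$ is bounded. Any
cluster point $z$ satisfies $-\infty<F(z)\le f_*$ by lower semicontinuity.

$(b)$: Denote the left-hand side of \eqref{gamma} by $\sigma$. Let
$d\notin S^\infty$ be a unit vector with $F^\infty(d)<+\infty$. Choose $\{x_k\}$
escaping along $d$ with $F(x_k)/\|x_k\|\to F^\infty(d)$. By \eqref{limdist},
$\dist(x_k,S)\to\infty$ and
\[
 \frac{F(x_k)-f_*}{\dist(x_k,S)}\to\frac{F^\infty(d)}{\dist(d,S^\infty)}.
\]
Hence $\sigma\le\gamma$.

Suppose now that $\sigma<+\infty$. Choose $x_k$ with $\dist(x_k,S)\to\infty$ and
$F(x_k)-f_*=\sigma_k\dist(x_k,S)$, where $\sigma_k\to\sigma$. Take $y_k$ from Lemma
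\ref{retract} with $R=0$. Since $\dist(y_k,S)\to\infty$, a subsequence of $\{y_k\}$
escapes along some $d$, and $d\notin S^\infty$. Divide the inequality
$F(y_k)-f_*\le\sigma_k\dist(y_k,S)$ by $\|y_k\|$ and use \eqref{limdist}. This gives
$F^\infty(d)\le\sigma\dist(d,S^\infty)$. So $\gamma=\sigma$, and the infimum is
attained at $d$.

$(c)$: By the attainment in $(b)$, we have $\gamma=0$ if and only if
$\K(F)\setminus S^\infty\ne\emptyset$. This is the first equivalence. The last
property in $(c)$ implies $\gamma>0$ by \eqref{gamma}.

For the converse we make an observation which also serves for $(d)$. Assume
\eqref{K}, and suppose that $R\ge0$ and
\begin{equation}\label{bad}
 \|x_k\|\ge R,\qquad F(x_k)-f_*<\tfrac1k\dist(x_k,S)\qquad\forall k.
\end{equation}
The points $y_k$ of Lemma \ref{retract} satisfy \eqref{bad} as well. An escaping
subsequence of $\{y_k\}$ would thus be critical, and its direction would lie in
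$\K(F)=S^\infty$, which the lemma excludes. So $\{y_k\}$ is bounded and
$F(y_k)\to f_*$. Consequently, \emph{a subsequence of $\{y_k\}$ converges to some
$z\in S$ with $\|z\|\ge R$, and $z$ is not locally weak sharp.}

If the last property in $(c)$ failed for some $\varepsilon$, we could choose $x_k$
satisfying \eqref{bad} with $R=0$ and $\dist(x_k,S)\ge\varepsilon$. Then
$\dist(y_k,S)\ge\varepsilon$ for all $k$, contrary to the observation.

$(d)$: If \eqref{sharp} holds outside $\B_R$, then every solution with $\|z\|>R$ is
locally weak sharp, and so is every solution when $R=0$. Moreover $\gamma\ge c$ by
\eqref{gamma}, which gives \eqref{K}.

Conversely, let \eqref{K} hold, and let $R\ge0$ be such that all solutions with
$\|z\|\ge R$ are locally weak sharp. By the observation, no sequence satisfies
\eqref{bad}. Hence \eqref{sharp} holds outside $\B_R$ with $c=1/k$ for some $k$. The
global statement is the case $R=0$.
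\end{proof}

\begin{remark}
Under \eqref{LTN} there are no critical sequences, so (A1) and (A2) hold trivially.
Then $S^\infty=\K(F)=\{0\}$, the set $S$ is compact, and the local condition in the
first part of $(d)$ is void. Parts $(a)$, $(d)$ and $(c)$ give the three
conclusions of \cite[Theorem 3.1]{LTN}: a nonempty compact solution set, weak sharp
minima at infinity, and coercivity on $X$. In contrast, \eqref{LTN} fails whenever
$S$ is unbounded.
\end{remark}

We next give some ways of checking the hypotheses.

\begin{proposition}\label{check}
\leavevmode
\begin{enumerate}[$(a)$]
\item Condition {\rm(A2)} holds if $S$ is the union of a bounded set and finitely
many closed convex sets. In particular, it holds if $X$ is convex and $f$ is
quasiconvex.
\item If $f$ is a polynomial and $X$ is a finite union of closed convex sets, then
{\rm(A1)} implies {\rm(A2)}.
\item Let $X$ be a polyhedron and $f(x)=g(Ax)$, where $A$ is a matrix and $g$ is any
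proper lsc function with $\K(g)=\{0\}$. Then {\rm(A1)}, {\rm(A2)} and \eqref{K} hold.
\end{enumerate}
\end{proposition}

\begin{proof}
If (A2) fails, there is a sequence $\{z_k\}\subset S$ escaping along some $d$ such
that $z_k+\R_+d\not\subset S$ for all $k$.

$(a)$: Infinitely many $z_k$ lie in one closed convex set $Y\subset S$. Then
$d\in Y^\infty$, and $z_k+\R_+d\subset Y$ for these $k$, a contradiction.

$(b)$: As in $(a)$, we may assume that $z_k+\R_+d\subset X$ for all $k$. By (A1),
$z_k-\rho_1d\in S$ on a subsequence, for some $\rho_1>0$. These points again form a
critical sequence with direction $d$. Repeating the step $\deg f$ times, we find $k$
such that $f=f_*$ at $\deg f+1$ points of the line $z_k+\R d$. So $f=f_*$ on this
line and $z_k+\R_+d\subset S$, a contradiction.

$(c)$: Let $\{x_k\}$ be critical with direction $d$. Then $d\in X^\infty$ and
$g^\infty(Ad)\le0$, so $Ad=0$. For each inequality $\langle a,x\rangle\le b$ defining
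$X$, either $\langle a,d\rangle=0$ or $\langle a,x_k\rangle\to-\infty$. Hence
$x_k-d\in X$ for large $k$, and (A1) holds. Thus $S\ne\emptyset$, because the proof
of Theorem \ref{main}$(a)$ uses only (A1). Finally,
$\K(F)\subset X^\infty\cap\ker A$ and $S+(X^\infty\cap\ker A)\subset S$. These
inclusions give (A2) and \eqref{K}.
\end{proof}

Neither hypothesis can be removed from Theorem \ref{main}.

\begin{example}[Failure of (A1)]\label{quartic}
Let $X=[0,1]\times\R_+\times\R_+\times[0,1]$ and consider the quartic
\[
 f(x)=(x_1x_2-x_3)^2+x_1x_3+x_1+x_3(1-x_4)+x_4 .
\]
All five terms are nonnegative on $X$, and $S=\R_+(0,1,0,0)$. So (A2) holds. Every
solution is locally weak sharp, because $f(x)\ge\frac12\dist(x,S)$ when $x\in X$ and
$x_4\le\frac12$.

A critical sequence $\{x^k\}$ has a direction $d=(0,d_2,d_3,0)$. If $d_3>0$, then
$x_1^kx_3^k=o(\|x^k\|)$ forces $x_1^k\to0$. Thus
$(x_1^kx_2^k-x_3^k)/\|x^k\|\to-d_3$ and $f(x^k)/\|x^k\|\to+\infty$, a contradiction.
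Hence \eqref{K} holds. Nevertheless, the point $(1/k,k^2,k,1)$ has value $2+1/k$ and
lies at distance at least $k$ from $S$.
\end{example}

\begin{example}[Failure of (A2)]
Let $X=\R_+\times[0,1]$ and $f(x)=x_2\max\{x_2-e^{-x_1},0\}$. Then
$S=\{x\in X:x_2\le e^{-x_1}\}$ and $\K(F)=S^\infty=\R_+(1,0)$. Condition (A1) holds
because $f$ is nondecreasing in $x_1$ on $X$. Every solution is locally weak sharp,
since $f(x)\ge e^{-x_1}\dist(x,S)$ on $X$. But for large $k$ the point $(k,2e^{-k})$
has value $2e^{-2k}$ and lies at distance at least $e^{-k}/2$ from $S$. So \eqref{P}
does not have weak sharp minima at infinity.
\end{example}

\section{Solution stability}\label{s4}

For $u\in\R^n$ put $F_u:=F-\langle u,\cdot\rangle$. Let $\mu(u):=\inf F_u$, and let
$\Sol(u)$ be the set of minimizers of $F_u$. When $S$ is unbounded, the relevant
perturbations are those in the polar cone
\[
 U:=\{u:\langle u,e\rangle\le0\ \ \forall e\in S^\infty\}.
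\]
Under \eqref{LTN} we have $U=\R^n$. The next result therefore extends the
solvability and continuity statements of \cite[Theorems 4.1 and 4.4]{LTN}.

\begin{theorem}[Linear perturbations]\label{stab}
Let {\rm(A1)}, {\rm(A2)} and \eqref{K} hold, and let $\gamma>0$ be given by
\eqref{gamma}.
\begin{enumerate}[$(a)$]
\item If $u\notin U$, then $\mu(u)=-\infty$.
\item For each $\alpha\in(0,\gamma)$ there is $L>0$ such that
$\Sol(u)\cap\overline{\B}_L\ne\emptyset$ for all $u\in U\cap\overline{\B}_\alpha$.
The function $\mu$ is $L$-Lipschitz on $U\cap\overline{\B}_\alpha$.
\item For each $\varepsilon>0$ we have $\Sol(u)\subset S+\B_\varepsilon$ for all $u$
near $0$.
\item If $S^\infty$ is convex, then
$\gamma=\inf\{\|u\|:u\in U,\ \Sol(u)=\emptyset\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(a)$: Take $e\in S^\infty$ with $\langle u,e\rangle>0$. By Lemma \ref{distance},
$S$ contains a ray with direction $e$, and $F_u\to-\infty$ along it.

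$(b)$: Fix $z\in S$. For $u\in U\cap\overline{\B}_\alpha$ and $r>\|z\|$, let $x(u,r)$
have least norm among the minimizers of $F_u$ on $\overline{\B}_r$. We claim that
these points lie in one ball $\overline{\B}_L$. Otherwise some sequence
$x_k=x(u_k,r_k)$ escapes along a vector $d$, with
$u_k\to u\in U\cap\overline{\B}_\alpha$. From
$F(x_k)-f_*\le\langle u_k,x_k-z\rangle$ we get
\[
 F^\infty(d)\le\limsup_{k\to\infty}\frac{F(x_k)}{\|x_k\|}
 \le\langle u,d\rangle\le\alpha\dist(d,S^\infty),
\]
where the last step uses $\langle u,d\rangle\le\langle u,d-e\rangle$ for
$e\in S^\infty$. Since $\alpha<\gamma$, it follows that $d\in S^\infty$ and that
$\{x_k\}$ is critical. By (A1) and $\langle u_k,d\rangle\le0$, there is $\rho>0$ with
$F_{u_k}(x_k-\rho d)\le F_{u_k}(x_k)$ for infinitely many $k$. Together with
\eqref{shorter}, this contradicts the choice of $x_k$ and proves the claim.

By lower semicontinuity, a cluster point $x_u$ of $x(u,r)$ as $r\to\infty$ belongs
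to $\Sol(u)\cap\overline{\B}_L$. Finally,
$\mu(u')\le F_{u'}(x_u)\le\mu(u)+L\|u-u'\|$.

$(c)$: Comparing $x\in\Sol(u)$ with a nearest point in $S$ gives
\begin{equation}\label{tilt}
 F(x)-f_*\le\|u\|\dist(x,S).
\end{equation}
With $c$ from Theorem \ref{main}$(c)$, we obtain $\dist(x,S)<\varepsilon$ whenever
$\|u\|<c$.

$(d)$: The infimum is at least $\gamma$ by $(b)$. Let $\beta>\gamma$, and choose
$d\notin S^\infty$ with $F^\infty(d)<\beta\dist(d,S^\infty)$. Let $e$ be the
projection of $d$ onto the closed convex cone $S^\infty$, and put
$u:=\beta(d-e)/\|d-e\|$. Then $u\in U$, $\|u\|=\beta$ and
$\langle u,d\rangle=\beta\|d-e\|$. Hence
$(F_u)^\infty(d)=F^\infty(d)-\langle u,d\rangle<0$, so $\mu(u)=-\infty$ and
$\Sol(u)=\emptyset$.
\end{proof}

\section{The Cubic Case}\label{s5}

We call \eqref{P} \emph{piecewise cubic} if
\begin{equation}\label{pc}
 F=\min_{1\le i\le q}\,(\varphi_i+\delta_{X_i}),
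\end{equation}
where the $X_i$ are nonempty polyhedra and the $\varphi_i$ are polynomials of degree
at most three. Neither convexity nor continuity of $F$ is assumed. The class
contains all quadratic and cubic programs with linear constraints, also with linear
complementarity constraints or a cardinality penalty.

A cubic which is bounded from below on a polyhedron attains its infimum, by a
theorem of Andronov, Belousov and Shironin \cite{ABS}; see Klatte \cite{Kla} for a
complete proof. To control growth we need more information, and we obtain it from
the following certificate.

\begin{proposition}[Nonnegative cubic forms]\label{cert}
Let $C\subset\R^N$ be a polyhedral cone, and let $T$ be a symmetric trilinear form
with $T(w,w,w)\ge0$ for all $w\in C$. Then $C$ is a finite union of convex cones,
each generated by linearly independent vectors $g_1,\dots,g_m$ such that
\[
 T(g_a,g_b,g_c)\ge0\quad\forall a,b,c\in\{1,\dots,m\}.
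\]
\end{proposition}

For strictly positive forms, such subdivisions are well known \cite{BD,CHQ}. The
point here is that zeros are allowed. Sloth \cite{Slo} showed that a nonnegative
quartic with a zero need not have a subdivision certificate.

For an ordered orthonormal basis $e=(e_1,\dots,e_N)$, an integer $0\le m\le N$ and
$\varepsilon\in(0,1)$, put
\[
 C_m(e,\varepsilon):=\Big\{\sum_{i=1}^m t_ie_i:\ t_1,\dots,t_m\ge0,\ \
 t_{i+1}\le\varepsilon t_i\ \text{ for } i<m\Big\}.
\]
Cones of this type, and the compactness expressed by the next lemma, are familiar
from the theory of lexicographic orders and free vector lattices; compare
\cite{Pan}.

\begin{lemma}\label{cover}
Assign a number $\varepsilon(e)\in(0,1)$ to each ordered orthonormal basis $e$ of
$\R^N$ in an arbitrary way. Then finitely many of the cones $C_N(e,\varepsilon(e))$
cover $\R^N$.
\end{lemma}

\begin{proof}
For $N=1$ the cones are the two half-lines. Let $N>1$ and fix a unit vector $e_1$.
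By induction, $e_1^\perp$ is covered by finitely many cones
$C_{N-1}(e',\varepsilon(e_1,e'))$, where the $e'$ are orthonormal bases of
$e_1^\perp$. Let $\eta$ be the least of the corresponding numbers
$\varepsilon(e_1,e')$. The cones $C_N((e_1,e'),\varepsilon(e_1,e'))$ then cover
\[
 \{te_1+w:\ w\perp e_1,\ \|w\|<\eta t\},
\]
because the first coordinate of $w$ in any basis $e'$ is at most $\|w\|$. This set is
an open cone containing $e_1$. Compactness of the unit sphere finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cert}]
By Lemma \ref{cover}, it suffices to fix $e$ and to show that
$C\cap C_N(e,\varepsilon)$ has the required form for all small $\varepsilon$.

\emph{Step 1: the intersection.} The cone $C$ is defined by finitely many
inequalities $\ell\ge0$ with nonzero linear forms $\ell$. For such a form, let
$i=i(\ell)$ be the first index with $\ell(e_i)\neq0$. For
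$w=\sum_j t_je_j\in C_N(e,\varepsilon)$ we have
\[
 |\ell(w)-t_i\ell(e_i)|\le\varepsilon t_i\sum_{j>i}|\ell(e_j)|.
\]
So, for small $\varepsilon$, the inequality $\ell(w)\ge0$ is automatic if
$\ell(e_i)>0$. If $\ell(e_i)<0$, it is equivalent to $t_i=0$, which forces $t_j=0$
for all $j>i$. Let $m+1$ be the least index $i(\ell)$ among the forms of the second
kind, with $m=N$ if there are none. Then there is $\delta\in(0,1)$ such that
\[
 C\cap C_N(e,\varepsilon)=C_m(e,\varepsilon)\qquad\forall\varepsilon\in(0,\delta].
\]

\emph{Step 2: the leading coefficients.} Put $T_{ijk}:=T(e_i,e_j,e_k)$ and
\[
 \Sigma:=\{(i,j,k)\in\{1,\dots,m\}^3:\ T_{ijk}\ne0\}.
\]
We claim that $T_{ijk}>0$ whenever $(i,j,k)$ is minimal in $\Sigma$ for the
componentwise order. By symmetry, we may assume $i\le j\le k$. Define
\[
 \omega_l:=\begin{cases}3,& l\le i,\\ 1,& i<l\le j,\\ 0,& l>j,\end{cases}
 \qquad w(s):=\sum_{l=1}^k\delta^l s^{\omega_l}e_l .
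\]
The weights $\omega_l$ are nonincreasing, so $w(s)\in C_m(e,\delta)\subset C$ for
$s\ge1$. Therefore
\[
 0\le T(w(s),w(s),w(s))
 =\sum_{a,b,c\le k}T_{abc}\,\delta^{a+b+c}s^{\omega_a+\omega_b+\omega_c}.
\]
The permutations of $(i,j,k)$ contribute equal terms, of degree at least $4$ in $s$.
Consider any other triple of $\Sigma$ in this sum, arranged so that
$a\le b\le c\le k$. By minimality, $a>i$ or $b>j$. In the first case all three
weights are at most $1$. In the second case $\omega_b=\omega_c=0$. In both cases the
degree in $s$ is at most $3$. Letting $s\to\infty$ proves the claim.

\emph{Step 3: the generators.} Substitute $t_i=\varepsilon^i\theta_i$. The
inequalities defining $C_m(e,\varepsilon)$ become $\theta_1\ge\dots\ge\theta_m\ge0$.
So this cone is generated by the linearly independent vectors
$g_a:=\sum_{i\le a}\varepsilon^ie_i$, $1\le a\le m$, and
\[
 T(g_a,g_b,g_c)=\sum_{i\le a,\ j\le b,\ k\le c}\varepsilon^{i+j+k}\,T_{ijk}.
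\]
If no triple of $\Sigma$ occurs in this sum, it vanishes. Otherwise, the triples of
$\Sigma$ which occur with the least value of $i+j+k$ are minimal in $\Sigma$. By
Step 2, the sum is then a polynomial in $\varepsilon$ whose lowest nonzero
coefficient is positive. Hence all these finitely many sums are nonnegative for
small $\varepsilon$.
\end{proof}

We can now treat piecewise cubic problems without any asymptotic hypothesis. For
$z\in S$, call an index $i$ in \eqref{pc} \emph{active} if $z\in X_i$ and
$\varphi_i(z)=f_*$. For such $i$ put
\[
 G_i(z):=\{x\in X_i:\langle\nabla\varphi_i(z),x-z\rangle=0\},
\]
and consider the first-order condition
\begin{enumerate}
\item[$(M_z)$] for each active $i$, all points of $G_i(z)$ close enough to $z$ belong
to $S$.
\end{enumerate}
When $q=1$, this means that $G_1(z)\subset S$, since a polynomial which is constant
on an initial part of a segment is constant on the segment. In other words, every
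solution of the problem linearized at $z$ solves \eqref{P}. Conditions of this type
were studied for convex programs by Ferris and Mangasarian \cite{FM}.

\begin{theorem}[Piecewise cubic problems]\label{cubic}
Let \eqref{P} be piecewise cubic with $f_*>-\infty$.
\begin{enumerate}[$(a)$]
\item Conditions {\rm(A1)} and {\rm(A2)} hold, and $S$ is a nonempty finite union of
polyhedra. In particular, formula \eqref{gamma} is valid.
\item A vector $d$ belongs to $\K(F)$ if and only if $F$ is bounded from above on
$x+\R_+d$ for some $x$. Thus \eqref{K} says that every feasible ray on which $f$ is
bounded has the same direction as a ray of solutions.
\item The following are equivalent:
\begin{enumerate}[\rm(i)]
\item condition \eqref{K} holds;
\item $F(x)\to+\infty$ as $\dist(x,S)\to\infty$;
\item there is $c>0$ such that
\[
 f(x)-f_*\ge c\min\{\dist(x,S),\dist(x,S)^3\}\quad\forall x\in X.
\]
\end{enumerate}
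\item Problem \eqref{P} has weak sharp minima at infinity if and only if \eqref{K}
holds and $(M_z)$ holds for all $z\in S$ of sufficiently large norm. It has global
weak sharp minima if and only if \eqref{K} holds and $(M_z)$ holds for all $z\in S$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a representation of $F$. Fix a piece, with $X_i=\{x:Ax\le b\}$. Let $h$
be the cubic form on $\R^{n+1}$ with $h(x,1)=\varphi_i(x)-f_*$, and let
$C:=\{(x,s):Ax\le sb,\ s\ge0\}$. The form $h$ is nonnegative at the points of $C$
with $s>0$. These are dense in $C$ because $X_i\ne\emptyset$, so $h\ge0$ on $C$.

Apply Proposition \ref{cert} to the trilinear form of $h$, and discard the cones
contained in $\{s=0\}$. In each remaining cone, rescale the generators so that
$g_l=(v_l,s_l)$ with $s_l\in\{0,1\}$. Put $I:=\{l:s_l=1\}$ and
\[
 \Lambda:=\Big\{\lambda\in\R^m_+:\sum_{l\in I}\lambda_l=1\Big\},\quad
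 V\lambda:=\sum_{l=1}^m\lambda_lv_l,\quad
 H(\lambda):=h\Big(\sum_{l=1}^m\lambda_lg_l\Big).
\]
We call $(\Lambda,V,H)$ a \emph{chart}. The cubic form $H$ has nonnegative
coefficients, the sets $V\Lambda$ have union $X_i$, and
$\varphi_i(V\lambda)-f_*=H(\lambda)$ on $\Lambda$. Collecting all pieces, we obtain
finitely many charts such that
\begin{equation}\label{chart}
 F(V\lambda)-f_*\le H(\lambda)\quad\forall\lambda\in\Lambda.
\end{equation}
Moreover, each $x\in\dom F$ can be written in some chart as $x=V\lambda$, with
$\lambda\in\Lambda$ and with equality in \eqref{chart}.

$(a)$: Let $\{x_k\}$ be critical with direction $d$, and put $t_k:=\|x_k\|$. On a
subsequence we have $x_k=V\lambda^k$ and $F(x_k)-f_*=H(\lambda^k)$ in a single chart.
The $g_l$ are linearly independent, and
$\sum_l\lambda^k_lg_l/t_k=(x_k,1)/t_k\to(d,0)$. Hence $\lambda^k/t_k$ converges to some
$\nu\in\R^m_+$, with $V\nu=d$ and $\nu_l=0$ for $l\in I$. If $\nu_l>0$, then
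$\lambda_l^k\to\infty$. So $\lambda^k-\nu\in\Lambda$ for large $k$, and
\[
 F(x_k-d)-f_*\le H(\lambda^k-\nu)\le H(\lambda^k)=F(x_k)-f_* .
\]
This proves (A1).

The set $S$ is the union over all charts of $V\{\lambda\in\Lambda:H(\lambda)=0\}$.
Since $H$ has nonnegative coefficients, its zero set in $\R^m_+$ is a union of faces
of $\R^m_+$. So $S$ is a finite union of polyhedra, and (A2) follows from Proposition
\ref{check}$(a)$. Theorem \ref{main} now applies.

$(b)$: If $F$ is bounded from above on $x+\R_+d$, then $F^\infty(d)\le0$. For the
converse, we may assume that $d$ is the direction of a critical sequence, and we
keep the notation of $(a)$. Write $\lambda^k=\xi^k+\zeta^k$, where $\xi^k$ is supported
in $I$ and $\zeta^k$ in its complement. Then $\zeta^k/t_k\to\nu$, and we may assume
that $\xi^k\to\xi\in\Lambda$. The polynomial $\theta\mapsto H(\xi^k+\theta\zeta^k)$ has
nonnegative coefficients, so it is nonnegative and convex on $\R_+$. Hence, for fixed
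$t\ge0$ and $t_k\ge t$,
\[
 H\Big(\xi^k+\frac{t}{t_k}\zeta^k\Big)\le H(\xi^k)+\frac{t}{t_k}H(\lambda^k).
\]
Since $H(\lambda^k)/t_k\to0$, we get $H(\xi+t\nu)\le H(\xi)$. By \eqref{chart},
$F(V\xi+td)\le f_*+H(\xi)$ for all $t\ge0$. The last sentence of $(b)$ follows from
the first assertion of Lemma \ref{distance}.

$(c)$: Clearly (iii) implies (ii). If (ii) holds and $d\in\K(F)$, then the ray given
by $(b)$ stays at bounded distance from $S$, so $d\in S^\infty$. Thus (ii) implies (i).

Before assuming (i), we show that there are $r_0,c_0>0$ such that
\begin{equation}\label{holder}
 F(x)-f_*\ge c_0\dist(x,S)^3\quad\text{whenever } F(x)-f_*<r_0.
\end{equation}
Write $x=V\lambda$ with $r:=F(x)-f_*=H(\lambda)$. We may assume $r>0$. Let $\beta$ be
the least positive coefficient of $H$, put $\tau:=(r/\beta)^{1/3}$, and suppose that
$\tau<1/m$. Some $l_0\in I$ has $\lambda_{l_0}\ge1/m>\tau$. Replace by zero all
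coordinates of $\lambda$ which are at most $\tau$, and then increase the coordinate
$l_0$ so as to obtain a point $\lambda'\in\Lambda$.

Each monomial of $H$ with a positive coefficient contains a variable with
$\lambda_l\le\tau$, since otherwise $H(\lambda)>\beta\tau^3=r$. Hence $H(\lambda')=0$,
so $V\lambda'\in S$, and
\[
 \dist(x,S)\le\|V(\lambda-\lambda')\|\le 2m\tau\max_l\|v_l\|.
\]
As there are finitely many charts, \eqref{holder} follows.

Now assume (i). For $\dist(x,S)\ge1$, the inequality in (iii) is given by Theorem
\ref{main}$(c)$. For $\dist(x,S)<1$, either \eqref{holder} applies or
$F(x)-f_*\ge r_0\ge r_0\dist(x,S)^3$. This proves (iii).

$(d)$: By Theorem \ref{main}$(d)$, it is enough to show that $z\in S$ is locally weak
sharp if and only if $(M_z)$ holds.

Let $z$ be locally weak sharp. By $(a)$, there are a closed cone $D$ and $\eta>0$ such
that $S$ and $z+D$ coincide in $z+\B_\eta$. Let $i$ be active, $x\in G_i(z)$ and
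$v:=x-z$. For small $t>0$,
\[
 c\,t\dist(v,D)=c\dist(z+tv,S)\le\varphi_i(z+tv)-\varphi_i(z)=O(t^2).
\]
So $v\in D$, and $x\in S$ as soon as $\|x-z\|<\eta$.

Conversely, let $(M_z)$ hold. For an inactive $i$, the function
$\varphi_i+\delta_{X_i}-f_*$ exceeds a positive constant near $z$. For an active $i$,
the point $z$ minimizes $\varphi_i$ on $X_i$, so
$\ell(x):=\langle\nabla\varphi_i(z),x-z\rangle$ is nonnegative on $X_i$. Take $\kappa$
from \eqref{hoffman} for this $\ell$. Let $x\in X_i$ be close to $z$, and let $y$ be
its projection onto $G_i(z)$. Then $\|y-z\|\le\|x-z\|$, so $y\in S$. By the continuity
of $\nabla\varphi_i$,
\[
 \varphi_i(x)-f_*\ge\varphi_i(x)-\varphi_i(y)\ge\ell(x)-\frac\kappa2\|x-y\|
 \ge\frac\kappa2\|x-y\|\ge\frac\kappa2\dist(x,S).
\]
Taking the minimum over $i$ shows that $z$ is locally weak sharp.
\end{proof}

\begin{remark}
The exponent $3$ in $(c)$ does not depend on the dimension, and $f(x)=x^3$ on $\R_+$
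shows that it cannot be lowered. For a quadratic on a polytope, the corresponding
exponent is known to be $2$; see \cite{LS}. Combining (iii) with \eqref{tilt} gives
\[
 \dist(x,S)\le(\|u\|/c)^{1/2}\quad\forall x\in\Sol(u),\ \|u\|<c.
\]
By Example \ref{quartic}, parts $(a)$, $(c)$ and $(d)$ all fail for a single quartic on
a single polyhedron. Indeed, there $\nabla f(z)=(1,0,1,1)$ for every $z\in S$, so
$(M_z)$ holds throughout $S$.
\end{remark}

\begin{example}
Let $X=\R^3_+$ and $f(x)=x_1x_3+x_2\big((x_3-2)^2+1\big)$. The solution set
$S=\R_+(1,0,0)\cup\R_+(0,0,1)$ is unbounded and nonconvex, so \eqref{LTN} fails. If
$f$ is bounded on a feasible ray with direction $d$, then $d_2=0$ and $d_1d_3=0$.
Hence \eqref{K} holds. For $t\ge0$,
\[
 \nabla f(t,0,0)=(0,5,t),\qquad\nabla f(0,0,t)=(t,(t-2)^2+1,0),
\]
so $(M_z)$ holds at every solution except the origin. By Theorem \ref{cubic}$(d)$, the
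problem has weak sharp minima at infinity but not global weak sharp minima.
\end{example}

\section{Conclusions}

Under (A1) and (A2), the asymptotic function of $f+\delta_X$ determines the exact
rate of growth away from the solution set, whether or not that set is bounded. The
equality $\K(F)=S^\infty$ takes the place of \eqref{LTN}. Together with pointwise
local sharpness at remote solutions, it is necessary and sufficient for weak sharp
minima at infinity.

For piecewise polynomial problems on polyhedra which are bounded from below, the two
hypotheses are automatic up to degree three and no further. We do not characterize
the property when they fail. Example \ref{quartic} shows that the equality
$\K(F)=S^\infty$ and local sharpness are then no longer enough.

\begin{thebibliography}{99}

\bibitem{ABS} V. G. Andronov, E. G. Belousov and V. M. Shironin, \emph{On
solvability of the problem of polynomial programming} (in Russian), Izv. Akad. Nauk
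SSSR Tekhn. Kibernet. (1982), no. 4, 194--197.

\bibitem{Aus} A. Auslender, \emph{Existence of optimal solutions and duality results
under weak conditions}, Math. Program. 88 (2000), 45--59.

\bibitem{AT} A. Auslender and M. Teboulle, \emph{Asymptotic Cones and Functions in
Optimization and Variational Inequalities}, Springer, New York, 2003.

\bibitem{BBGT} C. Baiocchi, G. Buttazzo, F. Gastaldi and F. Tomarelli, \emph{General
existence theorems for unilateral problems in continuum mechanics}, Arch. Rational
Mech. Anal. 100 (1988), 149--189.

\bibitem{BT} D. P. Bertsekas and P. Tseng, \emph{Set intersection theorems and
existence of optimal solutions}, Math. Program. 110 (2007), 287--314.

\bibitem{BD} S. Bundfuss and M. D\"ur, \emph{Algorithmic copositivity detection by
simplicial partition}, Linear Algebra Appl. 428 (2008), 1511--1523.

\bibitem{BDeng} J. V. Burke and S. Deng, \emph{Weak sharp minima revisited, Part I:
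basic theory}, Control Cybernet. 31 (2002), 439--469.

\bibitem{BF} J. V. Burke and M. C. Ferris, \emph{Weak sharp minima in mathematical
programming}, SIAM J. Control Optim. 31 (1993), 1340--1359.

\bibitem{CHQ} H. Chen, Z. Huang and L. Qi, \emph{Copositivity detection of tensors:
theory and algorithm}, arXiv:1603.01823.

\bibitem{Dol} M. V. Dolgopolik, \emph{Nonlocal error bounds for piecewise affine
functions}, arXiv:2210.02606.

\bibitem{FM} M. C. Ferris and O. L. Mangasarian, \emph{Minimum principle
sufficiency}, Math. Program. 57 (1992), 1--14.

\bibitem{Gow} M. S. Gowda, \emph{An analysis of zero set and global error bound
properties of a piecewise affine function via its recession function}, SIAM J.
Matrix Anal. Appl. 17 (1996), 594--609.

\bibitem{Hof} A. J. Hoffman, \emph{On approximate solutions of systems of linear
inequalities}, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

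\bibitem{KTN} L. N. Kien, N. V. Tuyen and T. V. Nghi, \emph{Directional
subdifferentials at infinity and its applications}, arXiv:2510.09179.

\bibitem{KNP} D. S. Kim, M. T. Nguyen and T. S. Pham, \emph{Subdifferentials at
infinity and applications in optimization}, arXiv:2307.15861.

\bibitem{Kla} D. Klatte, \emph{On a Frank--Wolfe type theorem in cubic
optimization}, Optimization 68 (2019), 539--547.

\bibitem{LTN} F. Lara, N. V. Tuyen and T. V. Nghi, \emph{Weak sharp minima at
infinity and solution stability in mathematical programming via asymptotic
analysis}, J. Global Optim. (2025); cited from arXiv:2410.04695.

\bibitem{Li} G. Li, \emph{Global error bounds for piecewise convex polynomials},
Math. Program. 137 (2013), 37--64.

\bibitem{LS} Z.-Q. Luo and J. F. Sturm, \emph{Error bounds for quadratic systems},
in: High Performance Optimization, Kluwer, Dordrecht, 2000, 383--404.

\bibitem{NKT} T. V. Nghi, L. N. Kien and N. V. Tuyen, \emph{On the existence and the
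stability of solutions in nonconvex vector optimization}, arXiv:2502.17974.

\bibitem{Pan} G. Panti, \emph{Prime ideals in free $\ell$-groups and free vector
lattices}, J. Algebra 219 (1999), 173--200.

\bibitem{RN} R. Rele and A. Nedi\'c, \emph{On existence of solutions to non-convex
minimization problems}, preprint, 2024.

\bibitem{Slo} C. Sloth, \emph{Nonnegative polynomial with no certificate of
nonnegativity in the simplicial Bernstein basis}, arXiv:1710.05735.

\bibitem{Tuy} N. V. Tuyen, \emph{On error bounds and optimality conditions at
infinity}, arXiv:2311.01758.

\end{thebibliography}

\end{document}
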